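# The price of not knowing the operator norm: fluctuations of Halpern-type methods for the split feasibility problem in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the strong convergence of the self-adaptive Halpern-type method for the split feasibility problem, in $p$-uniformly convex and uniformly smooth Banach spaces, can be made uniform in the data. We count the $\varepsilon$-fluctuations of the iterates when the fixed point mapping is the identity and the anchor, the starting point and one solution lie in the unit ball. For the weights $1/(n+1)$ and a constant step-size chosen from $\|A\|$, this count is bounded independently of the problem. In infinite-dimensional spaces with prescribed weights, no deterministic step-size rule that sees only the computed vectors, and always converges to the Bregman projection of the anchor, has such a bound or even a rate of metastability independent of $A$. For the self-adaptive rule we find the exact worst-case order, for each small $\varepsilon$ and all admissible parameters. With the weights $1/(n+1)$ and $N$ steps, it is $\log N$ if the domain has finite dimension at least two and the range space has dimension at least three, and $N^{1/p}$ if both spaces are infinite-dimensional.

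**Keywords:** split feasibility problem; self-adaptive method; Halpern iteration; fluctuations; metastability; lower bound.

**AMS Subject Classification:** 47J25, 65K10, 90C25.

## 1 Introduction

Throughout, $2\le p<\infty$, $\frac1p+\frac1q=1$, and the real Banach spaces $E_1,E_2$ are $p$-uniformly convex and uniformly smooth. Given a bounded linear operator $A:E_1\to E_2$ and closed convex sets $C\subset E_1$, $Q\subset E_2$, the *split feasibility problem* (SFP) asks for a point of
$$\Omega=\{x\in C: Ax\in Q\},$$
which we assume to be nonempty. Write $J,J_2$ for the duality mappings of $E_1,E_2$ with gauge $s^{p-1}$, and $J^*=J^{-1}$. Write $\Pi_C$ and $P_Q$ for the Bregman and metric projections, and put
$$r(x)=\operatorname{dist}(Ax,Q),\qquad f=r^p/p,\qquad \nabla f(x)=A^*J_2(Ax-P_QAx).$$

The problem goes back to Censor and Elfving [4]. Byrne's CQ algorithm [3] was carried over to Banach spaces by Schöpfer et al. [18]. To obtain strong convergence, Shehu et al. [19] added an anchor $u$ and a left Bregman strongly nonexpansive mapping $T:C\to C$:
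$$x_n=\Pi_CJ^*\big(Ju_n-t_n\nabla f(u_n)\big),\qquad u_{n+1}=\Pi_CJ^*\big(\alpha_nJu+(1-\alpha_n)JTx_n\big).\tag{1.1}$$
Their step-sizes satisfy $C_qt_n^{q-1}\|A\|^q<q$, where $C_q$ is the constant in (2.1) below, so a bound for $\|A\|$ must be known.

Following López et al. [11], Pakalertpichian et al. [14] removed this requirement by taking
$$t_n=\rho_n\frac{f(u_n)^{p-1}}{\|\nabla f(u_n)\|^p},\tag{1.2}$$
a form of Polyak's step [16]. We set $t_n=0$ if $f(u_n)=0$. Their conditions are
$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum_n\alpha_n=\infty,\quad\rho_n>0,\quad\inf_n\rho_n(pq-C_q\rho_n^{q-1})>0.\tag{1.3}$$
If the fixed point set $F(T)$ meets $\Omega$ and contains all asymptotic fixed points of $T$, they obtain $u_n\to\Pi_{F(T)\cap\Omega}u$. Their experiments, in which $T$ is the identity on $C$, favour (1.2) over a constant step.

Convergence theorems of this generality rarely have a uniform rate, but they often have two uniform substitutes. One is a bound on the number of $\varepsilon$-fluctuations. For linear ergodic averages such bounds are due to Jones et al. [9] and, in $p$-uniformly convex spaces, to Avigad and Rute [1]. The other, which is weaker, is a rate of metastability. Kohlenbach [10] found one for Halpern's iteration of nonexpansive mappings in Hilbert spaces. Closest to our setting, Pischke and Kohlenbach [15] treated Halpern-type iterations of Bregman strongly nonexpansive mappings that come with quantitative moduli. The negative results on Polyak's step in [7, 13] concern other questions, namely rates of convergence and a misjudged optimal value, for the method without an anchor.

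In this paper we show that the theorem of [14] admits neither improvement, and we identify the reason. We use the normalization of Definition 2.2.

1. With $\alpha_n=1/(n+1)$ and a constant step-size as in [19], the number of fluctuations is bounded independently of $A$, $C$ and $Q$ (Theorem 3.1).
2. In infinite dimensions, with prescribed $\alpha_n$, every deterministic rule that uses only the computed vectors and retains the conclusion of [14] loses this uniformity, already on linear equations (Theorem 3.2).
3. For the rule (1.2) and all parameters satisfying (1.3), we determine the order of the loss when $2\le\dim E_1<\infty$ and $\dim E_2\ge3$, and when both spaces are infinite-dimensional (Theorem 3.3).

We always take $T=I$. The lower bounds therefore apply to the whole class of problems in [14], while the upper bounds are asserted only for $T=I$.

## 2 Preliminaries and lemmas

The mappings $J,J^*,J_2$ are strictly monotone and uniformly continuous on bounded sets. By Xu's inequality [20], there is $C_q>0$ with
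$$\|\xi-\zeta\|^q\le\|\xi\|^q-q\langle\zeta,J^*\xi\rangle+C_q\|\zeta\|^q\qquad(\xi,\zeta\in E_1^*).\tag{2.1}$$
The Bregman distance is $D(z,x)=\frac1p\|z\|^p-\langle Jx,z\rangle+\frac1q\|x\|^p$, and $\Pi_Cx$ minimizes $D(\cdot,x)$ over $C$. For some $\tau>0$ we have (see [18])
$$\tau\|z-x\|^p\le D(z,x)\le\langle Jz-Jx,z-x\rangle,\tag{2.2}$$
$$D(z,\Pi_Cx)\le D(z,x)-D(\Pi_Cx,x)\qquad(z\in C).\tag{2.3}$$

**Definition 2.1.** A sequence $\{u_n\}$ has $k$ *$\varepsilon$-fluctuations* in an interval of integers if the interval contains $a_1<b_1\le a_2<\dots\le a_k<b_k$ with $\|u_{a_i}-u_{b_i}\|\ge\varepsilon$ for all $i$. An interval with no such fluctuation is *quiet*. A family of sequences has a *uniform rate of metastability* if, for all $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, there is $\Phi$ such that each member has a quiet interval $[n,n+g(n)]$ with $n\le\Phi$.

Uniform bounds on the number of fluctuations give a uniform rate of metastability [1, Section 5].

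**Definition 2.2.** A problem is *normalized* if $T=I$, $u_1\in C$, $\|u\|\le1$, $\|u_1\|\le1$, and some $z^*\in\Omega$ has $\|z^*\|\le1$.

Put $R=1+(2/\tau)^{1/p}$, $B=\{x:\|x\|\le R\}$ and $M=2R^p$, so that $D\le M$ on $B\times B$. Write $r_n=r(u_n)$. The step-sizes of both methods satisfy, for some $\theta\in(0,1)$,
$$t_n\ge0,\qquad \frac{C_q}{q}\,t_n^q\|\nabla f(u_n)\|^q\le\theta\,t_nr_n^p.\tag{2.4}$$
For a constant step $t$ this holds when $C_qt^{q-1}\|A\|^q\le\theta q$. For (1.2) it holds with $\theta=\sup_nC_q\rho_n^{q-1}/(pq)$, which is less than $1$ by (1.3).

**Lemma 2.3.** *Consider a normalized problem and steps satisfying (2.4). For $z\in C$ put $G_n(z)=t_n\langle\nabla f(u_n),z-u_n\rangle+\theta t_nr_n^p$. Then*
$$G_n(z)\le t_nr_n^{p-1}\big(r(z)-(1-\theta)r_n\big),\tag{2.5}$$
$$D(z,u_{n+1})\le\alpha_n\big[D(z,u)-D(u_{n+1},u)\big]+(1-\alpha_n)\big[D(z,u_n)+G_n(z)\big].\tag{2.6}$$
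*All $u_n$ lie in $C\cap B$, and for $z\in C\cap B$,*
$$D(z,u_{n+1})\le D(z,u_n)+M\alpha_n+G_n(z).\tag{2.7}$$

*Proof.* Split $Az-Ax$ as $(Az-P_QAz)+(P_QAz-P_QAx)+(P_QAx-Ax)$. The variational inequality for $P_Q$ gives
$$\langle\nabla f(x),z-x\rangle\le r(x)^{p-1}\big(r(z)-r(x)\big),\tag{2.8}$$
and (2.5) follows. By (2.1), (2.3) and (2.4), $D(z,x_n)\le D(z,u_n)+G_n(z)$. Since $D(z,y)-D(w,y)$ is affine in $Jy$, (2.3) also gives
$$D(z,u_{n+1})\le\alpha_n[D(z,u)-D(u_{n+1},u)]+(1-\alpha_n)D(z,x_n).$$
These two inequalities prove (2.6) and (2.7). Finally, $G_n(z^*)\le0$ and $D(z^*,u),D(z^*,u_1)\le2$. Hence $D(z^*,u_n)\le2$ for all $n$, and $u_n\in B$. □

Under (1.3), put $\lambda_n=p^{1-p}\rho_n$ and $\lambda_-=\inf_n\lambda_n>0$. Taking $\|\xi\|=1$ and $\zeta=\lambda_n\xi$ in (2.1) gives $|1-\lambda_n|^q\le1-q(1-\theta)\lambda_n$. Thus $\lambda_n\le2$.

The next lemma allows us to replace $r$ by other convex functions for finitely many steps.

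**Lemma 2.4.** *Let $H:\mathbb R^d\to[0,\infty)$ be convex with $H(0)=0$. Let $\Gamma:E_1\to\mathbb R^d$ be bounded and linear, and put $h=H\circ\Gamma$. Suppose that $\dim E_2>d$, $\|u\|\le1$, $u_1=u$ and*
$$Ju_{n+1}=\alpha_nJu+(1-\alpha_n)\Big(Ju_n-\lambda_n\frac{h(u_n)^{p-1}}{\|\nabla h(u_n)\|^p}\nabla h(u_n)\Big)\qquad(n\le N),\tag{2.9}$$
*where $H$ is positive and differentiable at $\Gamma u_1,\dots,\Gamma u_N$. Then $u_1,\dots,u_{N+1}$ are the iterates of (1.1)–(1.2) for a normalized problem with $C=E_1$, $\|A\|=1$ and $Q$ a finite-dimensional polyhedron.*

*Proof.* Let $H_n$ be the affine function tangent to $H$ at $\Gamma u_n$. If $H_m(\Gamma u_n)=H(\Gamma u_n)$, differentiability forces $H_m=H_n$. Hence $H_n=\max_{m\le N}H_m>0$ on a ball $U_n$ centred at $\Gamma u_n$.

Identify a subspace of $E_2$ with $\mathbb R^d\times\mathbb R$, keeping the norm of $E_2$. For $\sigma>0$ set
$$Ax=(\Gamma x,0),\qquad Q=\{(y,s):s\ge\sigma H_m(y)\text{ for all }m\le N\}.$$
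Since $H_m(0)\le0$, we have $0\in\Omega$.

Let $y$ lie in the ball concentric with $U_n$ and of half its radius. The distance from $(y,0)$ to the $n$th half-space defining $Q$ is $c_nH_n(y)$, where $c_n>0$ does not depend on $y$ and $c_n=O(\sigma)$. For small $\sigma$, the nearest point has its first component in $U_n$, so it belongs to $Q$. Thus $r=c_nH_n\circ\Gamma$ near $u_n$.

By (2.8), $\nabla f(u_n)=r_n^{p-1}\nabla r(u_n)$. Therefore
$$t_n\nabla f(u_n)=\lambda_nr_n^{p-1}\nabla r(u_n)/\|\nabla r(u_n)\|^p,$$
and $c_n$ cancels, which gives (2.9). For the same reason we may rescale $A$ and $Q$ together so that $\|A\|=1$. □

We also use two classical theorems.

**Lemma 2.5** (Dvoretzky [6]). *If $X$ is an infinite-dimensional Banach space and $V$ is a finite-dimensional Euclidean space, there are linear maps $S_j:V\to X$ with $(1-1/j)|\xi|\le\|S_j\xi\|\le|\xi|$ for all $\xi\in V$ and $j\ge2$.*

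**Lemma 2.6** ([17, Theorem 25.7]). *If differentiable convex functions on $\mathbb R^d$ converge pointwise to a differentiable convex function, their gradients converge uniformly on bounded sets.*

## 3 Main results

We begin with the method that knows a bound for $\|A\|$. The division into short and long intervals follows the plan of [1, Section 4].

**Theorem 3.1.** *Let $\alpha_n=1/(n+1)$ and $t_n=t>0$, where $C_qt^{q-1}\|A\|^q\le\theta q$ and $\theta\in(0,1)$. For every normalized problem and every $\varepsilon>0$, the total number of $\varepsilon$-fluctuations of (1.1) is bounded by a constant depending only on $\varepsilon,p,\tau,\theta$.*

*Proof.* Put $F=tr^p$, $a=(1-\theta)/2$ and $b=a^{1-p}$. Considering the cases $r(z)\le ar_n$ and $r(z)>ar_n$ in (2.5), we get
$$G_n(z)\le bF(z)-aF(u_n).\tag{3.1}$$
Let $\eta=\tau(\varepsilon/2)^p/3$. By (2.2), an interval is quiet if $D(z,u_n)\le2\eta$ on it for a single point $z$.

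*Step 1: short intervals.* Fix $n$, and let $i$ range over the integers in $[n/2,n]$. From (2.7) with $z=z^*$ we get $a\sum_iF(u_i)\le2M$. So the numbers $\varphi_i=bF(u_i)+2M/n$ have sum at most $M_0=2M(1+b/a)$.

Choose $\sigma\in(0,\frac12)$ with $\eta\log\frac1{2\sigma}\ge M_0$. Since
$$\sum_i\frac1{(1+\sigma)n-i}\ge\log\frac1{2\sigma},$$
some $i$ satisfies $((1+\sigma)n-i)\varphi_i\le\eta$. By (2.7) with $z=u_i$,
$$D(u_i,u_j)\le(j-i)\varphi_i\le\eta\qquad(i\le j\le(1+\sigma)n).$$
Thus every interval $[n,(1+\sigma)n]$ is quiet.

*Step 2: long intervals.* For $s>0$ let $V(s)=\min_{z\in C}\{D(z,u)+sF(z)\}$. This function is nondecreasing with values in $[0,2]$, and the minimizers lie in $B$. Multiply (2.6) by $n+1$, use (3.1), and sum. For $z\in C\cap B$ and $m<n$ we obtain
$$nD(z,u_n)\le mD(z,u_m)+D(u_m,u)+\sum_{l=m}^{n-1}\big[D(z,u)+blF(z)-D(u_l,u)-alF(u_l)\big].$$
Consequently
$$nD(z,u_n)\le2mM+(n-m)\big[D(z,u)+bnF(z)-V(am)\big].$$
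Fix an integer $K\ge\max\{2,b/a,2M/\eta\}$ and write $V_j=V(aK^j)$. Take $m=K^i$ and let $z$ be the minimizer for $V_j$. Then
$$D(z,u_n)\le\eta+V_j-V_i\qquad(K^{i+1}\le n\le K^{j-1}).$$
Hence $[K^{i+1},K^{j-1}]$ is quiet whenever $V_j-V_i\le\eta$.

*Step 3: counting.* Group any finite initial list of the blocks $[K^j,K^{j+1})$ according to the value of $\lfloor V_j/\eta\rfloor$. There are at most $1+2/\eta$ groups, each consisting of consecutive blocks. By Step 2, each group is quiet after its first block and last two blocks are removed. By Step 1, each removed block splits into at most $\lceil\log K/\log(1+\sigma)\rceil$ quiet intervals. This gives a partition into a bounded number of quiet intervals, and every fluctuation crosses a boundary of the partition. □

A *step-size rule* is a sequence of arbitrary functions that determine $t_n\in\mathbb R$ from the vectors $u_i$, $Au_i$, $\nabla f(u_i)$ with $i\le n$. It may know $C,Q,u$ and $\{\alpha_n\}$, and it may take zero or negative steps. The next proof uses a resisting oracle in the sense of Nemirovsky and Yudin [12].

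**Theorem 3.2.** *Let $E_1,E_2$ be infinite-dimensional. Fix $\{\alpha_n\}\subset(0,1)$ with $\sum_n\alpha_n=\infty$ and a unit vector $u=u_1$, and let $C=E_1$, $Q=\{0\}$, $T=I$. Suppose that a step-size rule makes (1.1) converge strongly to $\Pi_{\ker A}u$ for every bounded linear $A$.*

*Then there is a sequence $\{u_n\}$, with $\|u_n\|<\frac14$ infinitely often and $\|u_n\|\ge\frac12$ infinitely often, each of whose initial segments is produced by the rule for some operator of finite rank. In particular, the runs of the rule have no uniform bound on their $\frac14$-fluctuations and no uniform rate of metastability.*

*Proof.* We construct times $1=m_1<m_2<\cdots$ and operators
$$A_0=0,\qquad A_k=A_{k-1}+s_k\langle\phi_k,\cdot\rangle w_k.$$
At the start of stage $k$, the points $u_1,\dots,u_{m_k}$ are the iterates for $A_{k-1}$. With $X_k=\operatorname{span}\{u_i:i<m_k\}$, we maintain
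$$Ju_{m_k}\notin\operatorname{span}J(X_k).\tag{3.2}$$
This holds for $k=1$, where $X_1=\{0\}$.

*Step 1: one stage.* Let $y_n$, $n\ge m_k$, be the iterates that would result if all further steps were zero:
$$Jy_n=Ju+\pi_n(Ju_{m_k}-Ju),\qquad\pi_n=\prod_{i=m_k}^{n-1}(1-\alpha_i)>0.$$
Then $y_n\to u$. Also $y_n\notin X_k$. For $k=1$ this holds because $y_n=u$, and for $k\ge2$ it follows from (3.2) and $u\in X_k$.

Let $Y$ be the linear span of $X_k$ and all the $y_n$, and let
$$Z=\operatorname{span}\big(J(Y)\cup\{\phi_1,\dots,\phi_{k-1}\}\big).$$
Both spaces are $\sigma$-compact. Apply Baire's theorem in the infinite-dimensional Banach space $X_k^\perp\subset E_1^*$. The functionals that lie outside $Z$ and vanish at no $y_n$ are dense there, and we take one of them as $\phi_k$. For $k=1$ we also require $\|\phi_1-Ju\|\le8^{1-p}$.

Choose $w_k\ne0$ with $\langle J_2(A_{k-1}u_i),w_k\rangle=0$ for all $i<m_k$. Passing from $A_{k-1}$ to $A_k$ then changes neither $Au_i$ nor $\nabla f(u_i)$ for $i<m_k$. So it does not change $u_1,\dots,u_{m_k}$.

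For each $n$, the number $\langle J_2(A_ky_n),w_k\rangle$ is strictly monotone in $s_k$. We take $s_k>0$ outside the countable set where one of these numbers vanishes. The gradient at $y_n$ for the operator $A_k$ is then a nonzero multiple of $\phi_k$ plus an element of $Z$.

Next we locate the limit of a run. The vector $A_ku_1=A_1u$ is a nonzero multiple of $w_1$, so $J_2w_1$ annihilates $w_2,w_3,\dots$. Hence $\ker A\subset\ker\phi_1$ whenever $A$ is one of the $A_k$ or their limit in norm. Since $\ker A$ is a subspace, $x^*=\Pi_{\ker A}u$ satisfies
$$\|x^*\|^p=\langle Ju,x^*\rangle=\langle Ju-\phi_1,x^*\rangle,\qquad\text{so}\qquad\|x^*\|\le\tfrac18.\tag{3.3}$$

In particular, the run for $A_k$ does not converge to $u$. There is therefore a first $n\ge m_k$ with $t_n\ne0$, and we put $m_{k+1}=n+1$. The points *produced* by stage $k$ are $u_i=y_i$ for $m_k\le i<m_{k+1}$. We have $X_{k+1}\subset Y$ and $Ju_{m_{k+1}}\notin Z$, so (3.2) persists.

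*Step 2: two choices of $s_k$.* In a *small* stage we require $\|A_k-A_{k-1}\|\le2^{-k}$. In a *large* stage, where $k\ge2$, we require the gradient for $A_k$ to satisfy
$$|\langle\nabla f(y_n),u\rangle|\le2^{-n}\|\nabla f(y_n)\|\qquad\text{whenever }\|y_n\|<\tfrac12.\tag{3.4}$$
Only finitely many $n$ are involved. Every sufficiently large $s_k$ gives (3.4), because
$$|\langle\nabla f(y_n),u\rangle|\le\|A_ky_n\|^{p-1}\|A_1u\|,\qquad\|\nabla f(y_n)\|\ge\|A_ky_n\|^p/\|y_n\|,$$
and $\|A_ky_n\|\to\infty$ as $s_k\to\infty$.

*Step 3: alternation.* Use small stages until one produces a point of norm less than $\frac14$. Then use large stages until one produces a point of norm at least $\frac12$, and repeat.

Suppose that a phase of small stages never ends. Then $A_k$ converges in norm to an operator $A$, and $\{u_n\}$ is the run for $A$. By (3.3), eventually $\|u_n\|<\frac14$, a contradiction.

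Suppose that a phase of large stages never ends. Then $\|u_n\|<\frac12$ for all large $n$, so (1.1) gives $(1-\alpha_n)|t_n|\|\nabla f(u_n)\|\le2$. By (3.4), the numbers $\beta_n=\langle Ju_n,u\rangle$ eventually satisfy
$$|\beta_{n+1}-1|\le(1-\alpha_n)|\beta_n-1|+2^{1-n}.$$
Since $\sum_n\alpha_n=\infty$, it follows that $\beta_n\to1$. This contradicts $\beta_n\le\|u_n\|^{p-1}<\frac12$.

Every phase therefore ends, and $\{u_n\}$ has the stated properties. Choose $g(n)$ so that $[n,n+g(n)]$ contains a $\frac14$-fluctuation of this sequence. No bound $\Phi$ works for this $g$. □

We return to the rule (1.2). Put $n_1=1$, and let $n_{k+1}$ be the least integer with $\sum_{n_k\le n<n_{k+1}}\alpha_n\ge3$. We call $I_k=[n_k,n_{k+1})$ the $k$th *epoch* and write $L_k=n_{k+1}-n_k$. Thus $3\le\sum_{I_k}\alpha_n<4$.

Let $W_\varepsilon(N)$ be the largest number of $\varepsilon$-fluctuations of (1.1)–(1.2) in $[1,N]$, over all normalized problems in the given spaces.

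**Theorem 3.3.** *Assume (1.3). There is $\varepsilon_0>0$ such that the following hold for each $\varepsilon\in(0,\varepsilon_0]$ and all $K\ge1$.*

*(i) If $2\le\dim E_1<\infty$ and $\dim E_2\ge3$, then $W_\varepsilon(n_{K+1})\asymp K$.*

*(ii) If $\dim E_1=\dim E_2=\infty$, then $W_\varepsilon(n_{K+1})\asymp\sum_{k\le K}L_k^{1/p}$.*

*The implied constants may depend on $\varepsilon$, the spaces and the parameter sequences, but not on $K$. The lower bounds are attained with $C=E_1$, $\|A\|=1$ and $Q$ a finite-dimensional polyhedron.*

*Proof.* **Step 1: the upper bound in (ii).** Put $\omega_n=M\alpha_n+t_nr_n^p$. By (2.5) and (2.7) with $z=z^*$,
$$\sum_{I_k}\omega_n\le M_1:=4M+\frac{5M}{1-\theta}.$$
By (2.4) and Hölder's inequality,
$$\sum_{I_k}t_n\|\nabla f(u_n)\|\le(qM_1/C_q)^{1/q}L_k^{1/p}.$$
For $a<b$, (2.7) with $z=u_a$ gives
$$\tau\|u_a-u_b\|^p\le\sum_{n=a}^{b-1}\big(\omega_n+2Rt_n\|\nabla f(u_n)\|\big).$$
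So $[n_k,n_{k+1}]$ contains $O(\varepsilon^{-p}L_k^{1/p})$ fluctuations. Fewer than $K$ further fluctuations straddle the endpoints of the epochs.

**Step 2: the upper bound in (i).** The idea is related to the self-contractedness of convex gradient curves [5]. Choose $\gamma,\eta>0$ with
$$\eta\le\tau\gamma^p,\qquad4R^{p-1}\gamma+\eta<\tau(\varepsilon/2)^p.$$
We claim that $[a,a']$ is quiet if $\|u_a-u_{a'}\|\le\gamma$ and $\sum_{a\le n<a'}\omega_n\le\eta$.

Let $m$ minimize $r_n$ over $[a,a']$, and put $z=u_m$. By (2.5) and (2.7), $D(z,u_{n+1})\le D(z,u_n)+\omega_n$ on this interval. Summing from $m$ gives $D(z,u_{a'})\le\eta$, and hence $\|z-u_a\|\le2\gamma$. By (2.2), $D(z,u_a)\le4R^{p-1}\gamma$. Summing now from $a$ gives $\|z-u_n\|<\varepsilon/2$ throughout $[a,a']$. This proves the claim.

Consequently, if $a_1,a_2,\dots$ are the left endpoints of successive fluctuations in $[n_k,n_{k+1}]$, the points
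$$\Big(u_{a_i},\ \sum_{n_k\le n<a_i}\omega_n\Big)\in B\times[0,M_1]$$
are $\min\{\gamma,\eta\}$-separated in the maximum norm. This product is compact, so their number is bounded independently of $k$ and of the problem.

For the lower bounds it suffices to produce fluctuations of a fixed size in $\{Ju_n\}$, since $J$ is uniformly continuous on $B$.

**Step 3: the lower bound in (i).** Take a unit vector $u$, and put $e=Ju$. Take a unit functional $g$ with $\langle g,u\rangle=0$, and put $d=e-g$. We work in the plane spanned by $e$ and $g$. For $\xi=ye+\sigma g$, write
$$\sigma(\xi)=\sigma,\qquad\psi(\xi)=\langle g,J^*\xi\rangle.$$
Since $J^*(ye)$ is a multiple of $u$, strict monotonicity shows that $\psi(\xi)>0$ when $\sigma(\xi)>0$. Also $\psi(e)=0$.

Let $\beta_-=2^{1-2p}\lambda_-$ and $\beta_+=2^p$. Choose a closed disc $U$ centred at $e$ on which $\frac12\le\langle d,J^*\xi\rangle\le2$ and $|\sigma(\xi)|\le\beta_-/2$. As $1\le\|d\|\le2$,
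$$\lambda_n\langle d,J^*\xi\rangle^{p-1}/\|d\|^p\in[\beta_-,\beta_+]\qquad(\xi\in U).\tag{3.5}$$
The set
$$\Sigma=\{e+s(\xi-\beta d-e):\ \xi\in U,\ \beta\in[\beta_-,\beta_+],\ s\in[0,1]\}$$
is compact, and $\sigma$, hence $\psi$, is positive on $\Sigma\setminus\{e\}$. By compactness and continuity there are $0<\delta'\le\delta$ such that
$$\operatorname{dist}(\xi,\Sigma)\le\delta\ \text{ and }\ \psi(\xi)\le\delta\ \Longrightarrow\ \xi\in U,\tag{3.6}$$
$$\|\xi-e\|\le2\delta'\ \Longrightarrow\ \psi(\xi)\le\delta.\tag{3.7}$$

Fix a horizon $N$. For an integer $m\ge2$ let
$$h_1(x)=(\langle g,x\rangle-\delta)_+^m,\qquad h_2(x)=\langle d,x\rangle_+.$$
Define $\xi_n=Ju_n$ from $\xi_1=e$ as follows. Call $n$ *active* if $\psi(\xi_n)\le\delta$. Apply (2.9) with $h_2$ at active indices and with $h_1$ at the others.

At an inactive index, the vector subtracted from $\xi_n$ is $\lambda_n((\psi(\xi_n)-\delta)/m)^{p-1}g$. Choose $m$ so large that its norm is at most $\delta'/N$ whenever $\operatorname{dist}(\xi_n,\Sigma)\le\delta$.

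For $2\le n\le N+1$, let $a<n$ be the last active index before $n$. Induction, using (3.5) and (3.6), shows that $\xi_a\in U$, that the vector subtracted at time $a$ is $\beta_ad$ with $\beta_a\in[\beta_-,\beta_+]$, and that $\xi_n$ lies within $\delta'$ of
$$e+\prod_{i=a}^{n-1}(1-\alpha_i)\,(\xi_a-\beta_ad-e)\in\Sigma.$$
Choose $j$ with $\operatorname{diam}(\Sigma)\exp(-3(j-1))\le\delta'$. This choice does not depend on $N$. By (3.7), any $j$ consecutive epochs in $[1,N]$ contain an active index.

At an active index,
$$\sigma(\xi_{n+1})-\sigma(\xi_n)=(1-\alpha_n)\beta_n-\alpha_n\sigma(\xi_n).$$
This is at least $(1-\alpha_1)\beta_-$ for $n=1$. It is at least $\beta_-/4$ when $\alpha_n\le\frac12$, which fails for only finitely many $n$. So $K$ epochs contain at least $cK$ fluctuations of a fixed size, for some $c>0$.

Finally, let $h=\max\{wh_1,h_2\}$, where $w$ is so large that $wh_1>h_2$ at the inactive points. At active points $h_1=0<h_2$. Formula (2.9) is unchanged when $h$ is multiplied by a positive constant, so our sequence satisfies (2.9) for this $h$. Lemma 2.4 applies with $\Gamma x=(\langle e,x\rangle,\langle g,x\rangle)$.

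**Step 4: a Euclidean model for (ii).** Let $\mathcal H=\mathbb Re\oplus\mathcal H_1\oplus\mathcal H_2\oplus\cdots$ be a Hilbert sum, with $|e|=1$ and inner product $(\cdot,\cdot)$. In each $\mathcal H_k$ take unit vectors $v_k(s)$, $s\in\mathbb R$, with
$$(v_k(s),v_k(s'))=\exp(-(s-s')^2/2).$$
Translates of a Gaussian in $L_2(\mathbb R)$ will do. Bauschke and Tung [2] used this curve to construct firmly nonexpansive iterates that converge only weakly, and slow motion along a spherical curve also underlies Hundal's example [8]. Here the motion must follow the rule (1.2) and persist against the anchor.

We construct $\xi_1=e$ and $\xi_{n+1}=\alpha_ne+(1-\alpha_n)(\xi_n-d_n)$ so that
$$(d_n,\xi_n)>0,\qquad|d_n|^p=\lambda_n|\xi_n|^{2-p}(d_n,\xi_n)^{p-1}.\tag{3.8}$$
For a constant $\mu\in(0,1]$, the points will have the form
$$\xi_n=y_ne+\mu_nv_k(s_n),\qquad0<\mu_n\le\mu\qquad(n_k<n\le n_{k+1}),$$
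with $y_{n_{k+1}}\in[\frac12,1]$.

*The first step of epoch $k$.* Write $\xi_{n_k}=ye+\zeta_k$, where $y\in[\frac12,1]$, $\zeta_1=0$ and $\zeta_k\in\mathcal H_{k-1}$ for $k\ge2$. Set
$$d_{n_k}=a_ke+\zeta_k-\mu v_k(0).$$
The equation in (3.8) becomes
$$(a_k^2+|\zeta_k|^2+\mu^2)^{p/2}=\lambda_{n_k}(y^2+|\zeta_k|^2)^{1-p/2}(a_ky+|\zeta_k|^2)^{p-1}.$$
When $\mu=|\zeta_k|=0$, the left side minus the right side is $a_k^{p-1}(a_k-\lambda_{n_k}y)$. This is negative at $a_k=\lambda_-/4$ and positive at $a_k=3$, uniformly for $(\lambda_{n_k},y)\in[\lambda_-,2]\times[\frac12,1]$. We can therefore fix one small $\mu$ for which a solution $a_k\in[\lambda_-/4,3]$ always exists.

This step gives $s_{n_k+1}=0$ and $\mu_{n_k+1}=(1-\alpha_{n_k})\mu$. The other $d_n$ of the epoch will lie in $\mathcal H_k$. Hence $y_n$ increases within $[-\frac52,1]$ for $n_k<n\le n_{k+1}$, and
$$y_{n_{k+1}}\ge1-\tfrac72\exp(-3)>\tfrac12.$$
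In particular $|\xi_n|\le3$.

*The other steps of epoch $k$.* Put $\kappa=2L_k^{1/p}$. For $\Delta>0$ consider
$$d_n=\mu_n\big(v_k(s_n)-\chi\,v_k(s_n+\Delta)\big),\qquad\chi=\frac{\kappa\exp(\Delta^2/2)}{\kappa+\Delta}.$$
Then $s_{n+1}=s_n+\Delta$ and $\mu_{n+1}=(1-\alpha_n)\chi\mu_n$. Direct computation gives
$$(d_n,v_k(s_n+s))=\mu_n\exp(-s^2/2)\Big(1-\frac{\kappa\exp(\Delta s)}{\kappa+\Delta}\Big),\tag{3.9}$$
$$(d_n,\xi_n)=\frac{\mu_n^2\Delta}{\kappa+\Delta},\qquad|d_n|^2=\mu_n^2\,\frac{\Delta^2+\kappa^2(\exp(\Delta^2)-1)}{(\kappa+\Delta)^2}.$$
Thus (3.8) reads
$$\Psi(\Delta):=\frac{\big(\Delta^2+\kappa^2(\exp(\Delta^2)-1)\big)^{p/2}}{(\kappa+\Delta)\Delta^{p-1}}=\lambda_n\Big(\frac{\mu_n}{|\xi_n|}\Big)^{p-2}.\tag{3.10}$$
The function $\Psi$ is continuous, tends to $0$ at $0$, and tends to $\infty$ at $\infty$. We take a solution $\Delta$.

By (3.8) and the Cauchy–Schwarz inequality, $|d_n|^2\le\lambda_n(d_n,\xi_n)\le2(d_n,\xi_n)$. So $|\xi_n-d_n|\le|\xi_n|$, which means $\chi\le1$. It follows that $\mu_{n+1}\le\mu_n$ and $\Delta\le2/\kappa\le1$. In this range,
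$$\tfrac12\kappa^{p-1}\Delta\le\Psi(\Delta)\le3^{p/2}\kappa^{p-1}\Delta.\tag{3.11}$$
The right side of (3.10) is at most $2$. Hence $\Delta/\kappa\le4\kappa^{-p}\le1/L_k$, and $\chi\ge\exp(-1/L_k)$.

Since $\sup_n\alpha_n<1$ and $\sum_{I_k}\alpha_n<4$, the products $\prod_{I_k}(1-\alpha_n)$ are bounded away from zero. Thus $\mu_n\ge\mu_*>0$ for all $n\ge2$. By (3.10) and (3.11), there is $c_1>0$ with
$$s_{n+1}-s_n\ge c_1L_k^{-1/q}\qquad(n_k<n<n_{k+1}).$$

Looking at the component in $\mathcal H_k$, we find $|\xi_{n_k+1}-\xi_{n_k}|\ge\mu_*$. If $n_k<n<n'\le n_{k+1}$ and $s_{n'}-s_n\ge1$, we likewise find $|\xi_n-\xi_{n'}|\ge\mu_*\sqrt{1-\exp(-1)}$. Therefore
$$n\in I_k,\quad n'-n\ge L_k^{1/q}/c_1\quad\Longrightarrow\quad[n,n']\text{ contains a }\tfrac{\mu_*}2\text{-fluctuation}.\tag{3.12}$$
So $[n_k,n_{k+1}]$ contains at least
$$\max\big\{1,\ \lfloor L_k/\lceil L_k^{1/q}/c_1\rceil\rfloor\big\}\ge cL_k^{1/p}$$
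such fluctuations, with $c>0$ independent of $k$.

**Step 5: one convex function generates all these steps.** Fix $N$. We find positive multiples $\ell_n$ of $d_n$ such that
$$(\ell_n,\xi_n)>(\ell_m,\xi_n)\qquad(m,n\le N,\ m\ne n).\tag{3.13}$$
For every $k$ put $\ell_{n_k}=d_{n_k}/a_k$. Now fix $k$, write $\nu=n_{k+1}$, and put
$$b_k=\frac{(\ell_\nu,\xi_\nu)}{\mu_\nu}=\frac{y_\nu}{\mu_\nu}+\frac{\mu_\nu}{a_{k+1}}.$$
For $n_k<m<\nu$, scale $\ell_m$ so that $(\ell_m,v_k(s_m))=b_k\exp(\kappa(s_\nu-s_m))$.

The product of (3.9) with $\exp(\kappa s)$ is strictly log-concave where it is positive, and its derivative vanishes at $s=0$. Hence
$$(\ell_m,v_k(s))<b_k\exp(\kappa(s_\nu-s))\qquad(s\ne s_m).\tag{3.14}$$

Let $n_k<n\le\nu$. Then $(\ell_n,\xi_n)=\mu_nb_k\exp(\kappa(s_\nu-s_n))$. Recall that $y_n\le y_\nu$, $y_\nu>0$ and $\mu_n\ge\mu_\nu$. There are four cases for $m\ne n$.

- If $n_k<m<\nu$, then (3.14) gives (3.13).
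- If $m$ is a non-initial index of another epoch, then $(\ell_m,\xi_n)=0$.
- If $m=n_j$ with $j\ne k+1$, then $(\ell_m,\xi_n)\le y_n<\mu_nb_k\le(\ell_n,\xi_n)$.
- If $m=\nu$, then $n<\nu$ and $(\ell_m,\xi_n)\le y_n+\mu_n\mu_\nu/a_{k+1}\le\mu_nb_k<(\ell_n,\xi_n)$.

For $n=1$ we have $(\ell_m,e)\le1=(\ell_1,e)$. Multiplying $\ell_1$ by a number slightly greater than $1$ makes these inequalities strict for $m\ne1$ and preserves the finitely many others. This proves (3.13).

**Step 6: transfer to $E_1$.** Let $V=\operatorname{span}\{e,\ell_1,\dots,\ell_N\}$, and take $S_j:V\to E_1^*$ from Lemma 2.5. Applying Lemma 2.6 to $\|S_j\xi\|^q/q$, we obtain for each $\ell\in V$
$$\langle S_j\ell,J^*S_j\xi\rangle\longrightarrow|\xi|^{q-2}(\ell,\xi),\tag{3.15}$$
uniformly for $\xi$ in bounded subsets of $V$. Run (2.9) with
$$u=u_1=J^*S_je,\qquad h(x)=\max\{0,\langle S_j\ell_1,x\rangle,\dots,\langle S_j\ell_N,x\rangle\}.$$

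We claim that, for $n\le N+1$ and large $j$, the run is defined up to index $n$, and $Ju_n=S_j\xi_n^{(j)}$ with $\xi_n^{(j)}\to\xi_n$. This is clear for $n=1$. Suppose that it holds for some $n\le N$. By (3.13) and (3.15), for large $j$ the maximum defining $h(u_n)$ is positive and is attained only by $S_j\ell_n$. The vector subtracted in (2.9) is then the image under $S_j$ of a vector that tends to
$$\lambda_n|\xi_n|^{2-p}(\ell_n,\xi_n)^{p-1}\frac{\ell_n}{|\ell_n|^p}=d_n.$$
Here we used $(q-2)(p-1)=2-p$ and (3.8). The claim follows by induction.

For large $j$, every $\mu_*/2$-fluctuation of the model in $[1,N]$ is thus a $\mu_*/4$-fluctuation of $\{Ju_n\}$. Lemma 2.4 realizes this run by a normalized SFP. Taking $N=n_{K+1}$ completes the proof. □

## 4 Examples and comparisons

We now specialize the parameters. The comparisons below are consequences of Section 3 and involve no numerical computation.

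**Example 4.1.** Let $\alpha_n=(n+1)^{-\gamma}$ with $0<\gamma\le1$. Then $n_{k+1}=O(n_k)$, and $L_k\asymp1/\alpha_n$ for $n\in I_k$. The two orders in Theorem 3.3 become $\sum_{n\le N}\alpha_n$ and $\sum_{n\le N}\alpha_n^{1/q}$.

Table 1: Worst-case number of $\varepsilon$-fluctuations in $N$ steps, for normalized problems and fixed small $\varepsilon$.

| Step-size and weights | $2\le\dim E_1<\infty$, $\dim E_2\ge3$ | $\dim E_1=\dim E_2=\infty$ |
|---|---|---|
| Constant, as in Theorem 3.1, $\gamma=1$ | $O(1)$ | $O(1)$ |
| Self-adaptive, $\gamma=1$ | $\Theta(\log N)$ | $\Theta(N^{1/p})$ |
| Self-adaptive, $\gamma<1$ | $\Theta(N^{1-\gamma})$ | $\Theta(N^{1-\gamma/q})$ |

The experiments in [14] use $E_1=E_2=L_2[0,1]$, $p=2$, $\gamma=1$ and four choices of $\{\rho_n\}$. For each of the four, the worst case has order $\sqrt N$. For the constant-step method, it is bounded.

**Remark 4.2.** For $\alpha_n=1/(n+1)$, the proof also shows at what scale metastability is lost. Put $s(n)=n$ in case (i) of Theorem 3.3, and $s(n)=n^{1/q}$ in case (ii).

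By Steps 1 and 2, $[N,2N]$ contains $O(N/s(N))$ fluctuations. If $g(n)=o(s(n))$, then for some $N$ independent of the problem it contains more non-overlapping intervals $[n,n+g(n)]$ than this. One of them is quiet, so a uniform bound $\Phi$ exists for every $\varepsilon$.

If $g(n)=\lceil c\,s(n)\rceil$ with $c$ large, Step 3 and (3.12) put an $\varepsilon_0$-fluctuation in every such interval up to any prescribed horizon. No uniform $\Phi$ exists. In particular, the method of [14] has no uniform rate of metastability even for $E_1=\mathbb R^2$, $E_2=\mathbb R^3$ and $\|A\|=1$.

**Remark 4.3.** The extremal problems depend on the horizon, as they must, since each individual run converges. In Theorem 3.2 the norms $\|A_k\|$ are not controlled, so that theorem does not exclude bounds depending on $\|A\|$ for other rules. For the rule (1.2), Theorem 3.3 excludes these as well.
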